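\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{Bounded Controls in Time-Inconsistent Brownian Stopping:\\ Exact Constants and the Role of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Miller's reduction of time-inconsistent stopping to stochastic control encodes a stopping time of mean $y$ by the volatility $\alpha$ of its expected remaining duration. We ask how much value is lost by requiring $|\alpha|\leq K$, for $d$-dimensional Brownian motion and $1$-Lipschitz payoffs. For $K^2\geq y$, the worst loss at mean $y$ is of order $y/K$ when $d=1$. When $d\geq3$ it equals $(y/K)\left(c_d\log(K^2/y)+O(1)\right)$, where $1/c_d=\int_0^\infty(1+t)^{d-1}e^{-(d-1)t}dt$. When $d=2$, we show that $c_2=1/2$ is the best asymptotic constant for a fixed payoff, and we place the worst-case constant between $1/2$ and $1/\sqrt2$. If expected time has marginal cost at least $\lambda>0$, the one-dimensional time-inconsistent problem has an optimal control bounded by $1/\lambda$, and this bound is best possible. For $d\geq3$ and large $K$, the worst loss in that problem is instead of exact order $1/(\lambda^2K)$. The main tool is an explicit inf-convolution which turns the bounded-control value function into a supersolution for all controls.
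\end{abstract}

\section{Introduction}

An optimal stopping problem whose objective depends non-linearly on the expected stopping time does not obey the usual dynamic programming principle. Miller \cite{Miller} restored the principle by fixing the mean of the stopping time, following Pedersen and Peskir \cite{PP}, and adding the expected remaining time $Y$ as a state variable. We call $Y$ the forecast. It evolves by $dY=-dt+\alpha\cdot dW$, and one stops when it reaches zero. Choosing a stopping time thus becomes choosing a volatility $\alpha$. The drawback is that $\alpha$ is unbounded, so the Hamiltonian of the resulting Hamilton-Jacobi-Bellman (HJB) equation is discontinuous and can be infinite.

This paper asks how volatile the forecast of a good stopping rule has to be. The answer depends on the dimension. On the line, a bounded control is exactly optimal whenever the payoff is Lipschitz and the marginal cost of time is bounded away from zero. In dimensions $d\geq3$ this fails. When the mean of the stopping time is prescribed and $d\geq2$, the bound $|\alpha|\leq K$ can cost a multiple of $(\log K)/K$ for a Lipschitz payoff. We find the best multiple for a fixed payoff in every dimension $d\geq2$, and uniformly over payoffs for $d\geq3$.

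The logarithm has a simple heuristic explanation. To use up expected time while hardly moving, the forecast must vanish quickly on most paths and become large on a few. Raising it from $y$ to a level $L\leq K^2$ succeeds with probability about $y/L$ and takes time at least about $L^2/K^2$. Meanwhile the Brownian motion moves by $L/K$. Each dyadic level between $y$ and $K^2$ therefore costs $y/K$. On the line, most of this displacement can be undone, because Brownian motion returns to points.

Our proof of the upper bound has three steps. (1) We solve explicitly a model problem, that of moving the forecast with the least mean displacement. (2) We use its solution as the penalty in an inf-convolution of the bounded-control value function. (3) We show, by coupling two Brownian motions through a rotation or a reflection, that the result is a supersolution for controls of every size. The same explicit function gives the lower bound, which is why the constants match.

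The control formulation was found independently by Ankirchner, Klein and Kruse \cite{AKK}. Bayraktar and Yao \cite{BY} proved dynamic programming principles for it, and obtained the subsolution property for the upper semi-continuous envelope of the Hamiltonian. Our arguments need neither a subsolution property nor a comparison principle for the unbounded equation.

The closest earlier work bounds the martingale control in constrained problems with a fixed horizon. B\'en\'ezet, Chassagneux and Reisinger \cite{BCR} proved convergence of this approximation for quantile hedging and left the rate open. B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP} recently gave error estimates for that problem. Bouchard, Gnecco Heredia, Moreau and Pham \cite{BGMP} proved convergence for control under an expectation constraint, allowing a vanishing relaxation of the constraint. In the stopping problem, truncating the control changes the horizon itself. We know of no published rate for it, nor of an exact constant in any of these settings.

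Several ingredients come from elsewhere. Reflection coupling goes back to Lindvall and Rogers \cite{LR}, and its analytic counterpart to Ishii and Lions \cite{IL}. Mollifying supersolutions of Bellman equations to obtain error bounds is a device of Krylov \cite{Krylov}. On the line we use the reduction to three-point laws of Ankirchner, Kazi-Tani, Klein and Kruse \cite{AKKK}, and a local time embedding in the spirit of Vallois \cite{Vallois}. The bound on the control in Lemma~\ref{Lem:Three} can also be read off from Eldan's embedding \cite{Eldan}.

Section~\ref{Sec:Form} sets up the problem and lists the results. Section~\ref{Sec:Super} constructs the supersolution, and Section~\ref{Sec:Const} derives the exact constants. Section~\ref{Sec:Line} treats the line and the time-inconsistent problem. Section~\ref{Sec:Remarks} records two extensions and what remains open in the plane.

\section{Problem Formulation}\label{Sec:Form}

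Let $W$ be a standard Brownian motion in $\R^d$ started at the origin, with augmented natural filtration $\{\F_t\}_{t\geq0}$, and write $X=x+W$. Let $\T_y$ be the set of stopping times with $\E[\tau]=y$ and $\E[\tau^2]<\infty$. The \emph{forecast} of $\tau\in\T_y$ is $Y_t:=\E[(\tau-t)^+\mid\F_t]$. By martingale representation (see \cite[Lemma 1]{Miller}), there is a square-integrable $\R^d$-valued process $\alpha$, the \emph{control} of $\tau$, such that
\begin{equation}\label{Eqn:Y}
Y_t=y-t+\int_0^t\alpha_s\cdot dW_s\quad\text{for }t\leq\tau,\qquad\tau=\inf\{t\geq0\mid Y_t=0\}.
\end{equation}
For $K>0$, let $\T_y^K$ consist of those $\tau\in\T_y$ for which $|\alpha|\leq K$.

Conversely, any progressively measurable $\alpha$ with $|\alpha|\leq K$ defines an element of $\T^K_y$ through \eqref{Eqn:Y}. Indeed, $\E[\tau\wedge t]\leq y$ for all $t$, so the stopped integral is bounded in $L^2$, and
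\begin{equation}\label{Eqn:Var}
\E[\tau]=y,\qquad\E[\tau^2]\leq y^2+K^2y.
\end{equation}

\begin{defn}
For a continuous payoff $f:\R^d\to\R$ of at most linear growth, the auxiliary value function and its truncation are
\[w(x,y):=\sup_{\tau\in\T_y}\E[f(X_\tau)],\qquad w_K(x,y):=\sup_{\tau\in\T^K_y}\E[f(X_\tau)].\]
For a continuous $g:[0,\infty)\to\R$, the corresponding time-inconsistent values are
\[v(x):=\sup_{y\geq0}\,[w(x,y)+g(y)],\qquad v_K(x):=\sup_{y\geq0}\,[w_K(x,y)+g(y)].\]
\end{defn}

Thus $v$ and $v_K$ are suprema of $J[\tau]:=\E[f(X_\tau)]+g(\E[\tau])$. For a constant $a\in\R^d$, put
\[\LL^au:=\tfrac12\Delta_xu+a\cdot\nabla_xu_y+\tfrac12|a|^2u_{yy}-u_y.\]
The HJB equation of \cite{Miller} is $\sup_{a\in\R^d}\LL^au=0$ with $u(\cdot,0)=f$. Truncation restricts the supremum to $|a|\leq K$.

\begin{defn}
The worst-case loss is
\[\Err_d(y,K):=\sup\left\{w(x,y)-w_K(x,y)\mid x\in\R^d,\ f\text{ is $1$-Lipschitz}\right\}.\]
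\end{defn}

For $d\geq2$ we write $n:=d-1$ and
\[c_d:=\left(\int_0^\infty(1+t)^ne^{-nt}dt\right)^{-1},\qquad
\bar c_d:=\begin{cases}1/\sqrt2&\text{if }d=2,\\ c_d&\text{if }d\geq3.\end{cases}\]
For example, $c_2=1/2$, $c_3=4/5$ and $c_4=27/26$. The letter $C$ denotes positive constants depending only on $d$. For $1$-Lipschitz payoffs, we prove the following.
\begin{enumerate}
\item For $d\geq2$ and $0<y\leq K^2$, the quantity $(K/y)\,\Err_d(y,K)$ lies between $c_d\log(K^2/y)-C$ and $\bar c_d\log(K^2/y)+C$ (Theorem~\ref{Thm:Uniform}).
\item For a fixed payoff, $c_d$ is the best asymptotic constant in every dimension $d\geq2$. The logarithm is charged only on the part of $y$ which does not increase the value (Theorem~\ref{Thm:Fixed}).
\item For $d=1$ and $0<y\leq K^2$, the worst-case loss is of order $y/K$ (Theorem~\ref{Thm:Line}).
\item Suppose that $g(y)+\lambda y$ is non-increasing for some $\lambda>0$. For $d=1$ we have $v_K=v$ when $K\geq1/\lambda$, and this threshold is sharp. For $d\geq2$ we have $v-v_K\leq C/(\lambda^2K)$, and this order is sharp when $d\geq3$ (Theorem~\ref{Thm:TI}).
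\end{enumerate}

We will use three elementary facts. First, replacing $(x,y,K,f)$ by $(sx,s^2y,sK,sf(\cdot/s))$ multiplies both $w$ and $w_K$ by $s$. This allows us to take $K=1$. Second, for $\tau\in\T_y$ and a stopping time $\theta\leq\tau$,
\begin{equation}\label{Eqn:Wald}
\E[Y_\theta]=y-\E[\theta],\qquad\E\left[|W_\tau-W_\theta|\mid\F_\theta\right]\leq\sqrt{dY_\theta}.
\end{equation}
Third, with unbounded controls, time can be wasted at no cost:
\begin{equation}\label{Eqn:Waste}
\inf_{\tau\in\T_y}\E|W_\tau|=0.
\end{equation}
To see this for $y>0$, take $\tau=\epsilon+T1_A$ with $A\in\F_\epsilon$ and $\PP[A]=(y-\epsilon)/T$. Then $\E|W_\tau|\leq\sqrt{d\epsilon}+y\sqrt{d/T}$.

\section{From Bounded to Unbounded Controls}\label{Sec:Super}

In this section $d\geq2$ and $f$ is $1$-Lipschitz. We look for a function slightly above $w_K$ which satisfies $\LL^aU\leq0$ for every $a\in\R^d$.

\subsection{Properties of the Truncated Value Function}

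\begin{lem}\label{Lem:Basic}
We have $w_K(\cdot,0)=f$, and the following hold.
\begin{enumerate}
\item $|w_K(x,y)-w_K(x',y')|\leq|x-x'|+\sqrt{d|y-y'|}$.
\item The map $y\mapsto w_K(x,y)-\sqrt{dy}$ is non-increasing, and $y\mapsto w(x,y)$ is continuous.
\item For each $|a|\leq K$, we have $\LL^aw_K\leq0$ in distributions on $\R^d\times(0,\infty)$.
\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item Run the same control from $y$ and from $y'>y$. The resulting stopping times satisfy $\tau\leq\tau'$ and $\E|W_{\tau'}-W_\tau|^2=d(y'-y)$. Hence the estimate holds for the expected payoff of each control, and so for the supremum.

\item By scaling, $w_K(x,y)$ is the supremum of $\E[f(x+\sqrt y\,W_\tau)]$ over $\tau\in\T_1^{K/\sqrt y}$. Each expectation is $\sqrt d$-Lipschitz in $\sqrt y$, and the admissible set shrinks as $y$ grows. For $w$, the admissible set is $\T_1$ for every $y$.

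\item Let $\theta$ be the minimum of $t$ and the exit time of $(W_s,a\cdot W_s-s)$ from the ball of radius $\delta$, and let $y>\delta$. Partition the state space into countably many small cells. Use the control $a$ until $\theta$, and then a control which is nearly optimal at a chosen point of the cell just reached. Since the estimate in the first part holds for each control, refining the partition gives
\[w_K(x,y)\geq\E\left[w_K(x+W_\theta,\,y-\theta+a\cdot W_\theta)\right].\]
The time $\theta$ does not depend on $(x,y)$, so this inequality passes to mollifications of $w_K$. Apply It\^o's formula to these, divide by $t$, and let $t\to0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Choice of Penalty}

\begin{defn}
A \emph{profile} with constant $c>0$ is a function $h\in C^1([0,\infty))$ with $h(0)=0$ and $h(\infty)=1$ such that, for all $q>0$,
\begin{equation}\label{Eqn:Profile}
0\leq q^2h'(q)\leq c,\qquad(q-1)^2h'(q)+\frac{nh(q)}q\leq c.
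\end{equation}
It is \emph{exact} if the last inequality is always an equality. It is \emph{strong} if $qh'(q)\leq nh(q)$ for all $q$.
\end{defn}

\begin{lem}\label{Lem:Profile}
For each $d\geq2$, there is an exact profile with constant $c_d$ and a strong profile with constant $\bar c_d$.
\end{lem}

The profiles are explicit, and we verify their properties in the Appendix. Given a profile, define
\begin{equation}\label{Eqn:phi}
\phi(z,y):=y\int_0^{|z|/y}h(s)\,ds-cy\log y\quad\text{for }y>0,\qquad\phi(z,0):=|z|.
\end{equation}
By \eqref{Eqn:Profile}, $0\leq1-h(q)\leq c/q$. It follows that $\phi$ is continuous on $\R^d\times[0,\infty)$. It is $C^2$ for $y>0$, including at $z=0$, because $h\in C^1$ and $h(0)=0$.

Write $q=|z|/y$ and $\hat z=z/|z|$. At $z=0$, take any unit vector for $\hat z$ and read $h(q)/q$ as $h'(0)$. Then
\begin{equation}\label{Eqn:phiy}
\phi_y=-\int_0^qsh'(s)\,ds-c\log y-c,
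\end{equation}
and
\[D_z^2\phi=A\,\hat z\hat z^\top+B\,(I-\hat z\hat z^\top),\qquad\nabla_z\phi_y=-P\hat z,\qquad\phi_{yy}=-N,\]
where
\[A=\frac{h'(q)}y,\qquad B=\frac{h(q)}{qy},\qquad P=\frac{qh'(q)}y,\qquad N=\frac{c-q^2h'(q)}y.\]
These four quantities are non-negative. With $S:=A+nB=\Delta_z\phi$, the last inequality in \eqref{Eqn:Profile} reads
\begin{equation}\label{Eqn:SPN}
S\leq2P+N.
\end{equation}
For an exact profile, equality holds. This is the equation of the model problem, in which the drift of $Y$ is ignored and the control is the outward unit vector $\hat z$. For a strong profile, $A\leq nB$.

Now consider a large control $a=e/\sigma$, with $|e|=1$ and $\sigma\leq1$. After slowing its clock by the factor $\sigma^2$, it moves the state by $(\sigma\,dW,\,e\cdot dW)$, up to drift. For any orthogonal matrix $R$, the motion $(R\,dW,\,e\cdot dW)$ has the same second component and corresponds to the unit control $Re$. The gap between the two positions changes by $(R-\sigma I)dW$. This leads to the operator
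\[Q_R[\phi]:=\tfrac12\Tr\left[(R-\sigma I)^\top D_z^2\phi\,(R-\sigma I)\right]+\left((R-\sigma I)e\right)\cdot\nabla_z\phi_y+\tfrac12\phi_{yy}.\]

\begin{lem}[Coupling]\label{Lem:Coupling}
Fix $z\in\R^d$, $y>0$, a unit vector $e$, and $\sigma\in[0,1]$. If the profile is strong, or if $\sigma=0$, then $Q_R[\phi](z,y)\leq0$ for some orthogonal matrix $R$.
\end{lem}

\begin{proof}
Choose an orthonormal basis in which $\hat z=(1,0,\dots,0)$ and $e=(\gamma,s,0,\dots,0)$. Put $b:=\sigma P\gamma+\sigma^2S/2$. Expanding gives
\[Q_R[\phi]=\frac{S-N}2+b-\Tr[R^\top M],\qquad
M=\begin{pmatrix}\sigma A+P\gamma&Ps\\0&\sigma B\end{pmatrix}\oplus\sigma BI_{d-2}.\]
By \eqref{Eqn:SPN} and $N\geq0$, we have $(S-N)/2\leq\min\{P,S/2\}$. It therefore suffices to find $R$ with
\begin{equation}\label{Eqn:Goal}
\Tr[R^\top M]-b\geq\min\{P,S/2\}.
\end{equation}
Consider the orthogonal matrices
\[R_\pm=\begin{pmatrix}\pm\cos\vartheta&\sin\vartheta\\\mp\sin\vartheta&\cos\vartheta\end{pmatrix}\oplus I_{d-2}.\]
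Since $B\geq0$, we have $\Tr[R_\pm^\top M]\geq\left(n\sigma B\pm(\sigma A+P\gamma)\right)\cos\vartheta+Ps\sin\vartheta$. For a suitable $\vartheta$, the right-hand side equals
\[m_\pm:=\sqrt{\left(n\sigma B\pm(\sigma A+P\gamma)\right)^2+P^2s^2}.\]
\begin{enumerate}
\item Suppose that $b\geq0$, which includes the case $\sigma=0$. Then $b\in[0,P+S/2]$ and $m_+=\sqrt{P^2+2Sb}$. The concave function $b\mapsto\sqrt{P^2+2Sb}-b$ takes the values $P$ and $S/2$ at the ends of this interval. Hence $R_+$ satisfies \eqref{Eqn:Goal}.
\item Suppose that $b<0$. Then $P\gamma<0$. Since $A\leq nB$, we get $\sigma(nB-A)-P\gamma\geq|P\gamma|$, and so $m_-\geq P$. Hence $R_-$ satisfies \eqref{Eqn:Goal}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Construction of a Supersolution}

\begin{prop}\label{Prop:Super}
Let $K=1$ and $0<L\leq1$. Fix one of the profiles of Lemma~\ref{Lem:Profile}, with constant $c$. There is a continuous function $U_L$ on $\R^d\times[0,L]$, concave in $y$, such that $U_L(\cdot,0)=f$ and
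\begin{equation}\label{Eqn:Sandwich}
w_1(x,y)\leq U_L(x,y)\leq w_1(x,y)+y\left(c\log\frac Ly+C\right).
\end{equation}
If the profile is strong, then $\LL^aU_L\leq0$ in distributions on $\R^d\times(0,L)$ for every $a\in\R^d$.
\end{prop}

\begin{proof}
\begin{enumerate}
\item We first add lower-order terms to the penalty. For $|z|\leq1$ and $0\leq y\leq1$, let
\[\Phi(z,y):=\phi(z,y)+cy|z|^2-\kappa y^{3/2}+\kappa'y,\]
where $\frac38\kappa=4c(d+1)+\frac12\sqrt d$ and $\kappa'=1+c+\frac32\kappa$.

We have $\int_0^qsh'(s)ds\leq1+c\log^+q$. Thus \eqref{Eqn:phiy} gives $\phi_y\geq-1-c$ on this region, and $\Phi_y\geq0$. Also $\Phi_{yy}\leq0$. At $|z|=1$, the radial derivative of $\Phi$ is $h(1/y)+2cy\geq1+cy$. Finally, for every orthogonal $R$,
\[Q_R\left[cy|z|^2\right]\leq4c(d+1),\qquad Q_R\left[-\kappa y^{3/2}\right]=-\tfrac38\kappa y^{-1/2}.\]

Set $\Psi(z,y):=L\Phi(z/L,y/L)$. For $|z|\leq L$ and $0<y\leq L$, we obtain
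\begin{equation}\label{Eqn:Psi}
\Psi_y\geq0,\qquad\Psi_{yy}\leq0,\qquad Q_R[\Psi]\leq-\frac{\sqrt d}{2\sqrt{Ly}}\leq-\frac{\sqrt d}{2\sqrt y},
\end{equation}
where $R$ is given by Lemma~\ref{Lem:Coupling} at the point $(z/L,y/L)$. The radial derivative of $\Psi$ exceeds $1$ at $|z|=L$.

\item Define
\[U_L(x,y):=\min_{|z|\leq L}\left[w_1(x+z,y)+\Psi(z,y)\right].\]
This function is continuous. The choice $z=0$ gives the upper bound in \eqref{Eqn:Sandwich}. The lower bound holds because $\Psi(z,y)\geq\Psi(z,0)=|z|$ and $w_1$ is $1$-Lipschitz in $x$.

It remains to prove the distributional inequalities $\partial_{yy}U_L\leq0$ and, for a strong profile, $\LL^aU_L\leq0$. These are stable under uniform limits. We may therefore replace $w_1$ by a smooth average $u$ of its translates $w_1(x+\xi,y+s)$, with $|\xi|<\delta$ and $0<s<\delta$. By Lemma~\ref{Lem:Basic}, $u$ is $1$-Lipschitz in $x$, and
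\begin{equation}\label{Eqn:u}
u_y\leq\frac{\sqrt d}{2\sqrt y},\qquad\LL^au\leq0\quad\text{for }|a|\leq1.
\end{equation}
Let $U$ be the resulting minimum. It is locally semiconcave on $\R^d\times(0,L)$, being a minimum of functions with locally uniform $C^2$ bounds. By Alexandrov's theorem \cite[Sections 6.3--6.4]{EG}, it has a second-order Taylor expansion almost everywhere. Its distributional Hessian is the sum of the pointwise Hessian and a negative semi-definite singular measure. Hence it suffices to check the inequalities at a point $(x_0,y_0)$ where $U$ has a second-order Taylor polynomial $\varphi$.

\item Let $z_0$ attain the minimum at $(x_0,y_0)$. The bound on the radial derivative forces $|z_0|<L$. The $C^2$ function
\[G(x,x',y):=u(x',y)+\Psi(x'-x,y)-\varphi(x,y)\]
vanishes at $(x_0,x_0+z_0,y_0)$. Nearby it is bounded below by $U-\varphi=o(|x-x_0|^2+|y-y_0|^2)$. Therefore $DG=0$ and $D^2G\geq0$ at this point. In particular, $\varphi_y=u_y+\Psi_y\geq u_y$.

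Let $e_1,\dots,e_d$ be the standard basis. For $|a|\leq1$, sum the second derivatives of $G$ in the directions $(e_i,e_i,a\cdot e_i)$. By \eqref{Eqn:Psi} and \eqref{Eqn:u},
\[\LL^a\varphi\leq\LL^au+\tfrac12|a|^2\Psi_{yy}-\Psi_y\leq0.\]

Next take $\sigma$, $e$ and $R$ as in \eqref{Eqn:Psi}, and use the directions $(\sigma e_i,Re_i,e\cdot e_i)$. This gives
\[\tfrac12\sigma^2\Delta_x\varphi+\sigma e\cdot\nabla_x\varphi_y+\tfrac12\varphi_{yy}\leq\LL^{Re}u+u_y+Q_R[\Psi].\]
Subtract $\sigma^2\varphi_y\geq\sigma^2u_y$ and recall that $|Re|=1$. We find
\[\tfrac12\sigma^2\Delta_x\varphi+\sigma e\cdot\nabla_x\varphi_y+\tfrac12\varphi_{yy}-\sigma^2\varphi_y\leq(1-\sigma^2)u_y+Q_R[\Psi]\leq0.\]
The case $\sigma=0$ is available for either profile, and gives $\varphi_{yy}\leq0$. For a strong profile, the cases $0<\sigma\leq1$ give $\LL^{e/\sigma}\varphi\leq0$, which covers all $|a|\geq1$.\qedhere
\end{enumerate}
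\end{proof}

For $\tau\in\T_y$ and $L>0$, write
\[\rho_L:=\tau\wedge\inf\{t\geq0\mid Y_t\geq L\},\qquad p_L:=\PP[Y_{\rho_L}\geq L].\]
If $L\geq y$, then $Y_{\rho_L}\in\{0,L\}$, and \eqref{Eqn:Wald} gives $Lp_L=y-\E[\rho_L]\leq y$.

\begin{cor}\label{Cor:Main}
Let $d\geq2$, let $f$ be $1$-Lipschitz, and let $0<y\leq L\leq K^2$.
\begin{enumerate}
\item For every $\tau\in\T_y$,
\begin{equation}\label{Eqn:Main}
\E[f(X_\tau)]\leq w_K(x,y)+\frac yK\left(\bar c_d\log\frac Ly+C\right)+\bar c_d\,\frac{Lp_L}K\log\frac{K^2}L.
\end{equation}
\item If $y=(1-\beta)y_0+\beta L$ with $y_0\in[0,y]$ and $\beta\in[0,1]$, then
\begin{equation}\label{Eqn:Concave}
(1-\beta)w_K(x,y_0)+\beta w_K(x,L)\leq w_K(x,y)+\frac yK\left(c_d\log\frac Ly+C\right).
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
By scaling, take $K=1$. For \eqref{Eqn:Concave}, use the exact profile and combine the concavity of $U_L$ with \eqref{Eqn:Sandwich}.

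For \eqref{Eqn:Main}, use the strong profile and write $Z=(X,Y)$. On a compact subset of $\R^d\times(0,L)$, fine mollifications of $U_L$ satisfy $\LL^a\leq0$ pointwise for all $a$. By It\^o's formula and uniform convergence, $U_L(Z)$ stopped on leaving this set is a supermartingale. The function $U_L$ grows at most linearly in $x$, and $\sup_{t\leq\tau}|W_t|$ is integrable. Exhausting the strip, we see that $U_L(Z_{t\wedge\rho_L})$ is a uniformly integrable supermartingale. The same holds with $1$ in place of $L$.

Using \eqref{Eqn:Wald} and Lemma~\ref{Lem:Basic} in the first line below, and \eqref{Eqn:Sandwich} in the others, we get
\begin{align*}
\E[f(X_\tau)]&\leq\E[w_1(Z_{\rho_1})]+2\sqrt d\,p_1,\\
\E[w_1(Z_{\rho_1})]&\leq\E[U_1(Z_{\rho_L})]\leq\E[w_1(Z_{\rho_L})]+Lp_L\left(\bar c_d\log(1/L)+C\right),\\
\E[w_1(Z_{\rho_L})]&\leq U_L(x,y)\leq w_1(x,y)+y\left(\bar c_d\log(L/y)+C\right).
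\end{align*}
Add these inequalities, and use $p_1\leq y$ and $Lp_L\leq y$.
\end{proof}

\section{Exact Constants in Higher Dimensions}\label{Sec:Const}

\subsection{Worst-Case Loss}

The exact profile also bounds from below the displacement needed to use up a given amount of time.

\begin{prop}\label{Prop:Lower}
Let $d\geq2$ and $0<y\leq K^2$. Every $\tau\in\T_y^K$ satisfies
\[\E|W_\tau|\geq\frac yK\left(c_d\log\frac{K^2}y-n-9c_d\right).\]
\end{prop}

\begin{proof}
Take $K=1$ and $c=c_d$. Define $\phi$ by \eqref{Eqn:phi} with the exact profile, so that $S=2P+N$. Letting $\LL^a$ act in $(z,y)$, we have for $|a|\leq1$
\[\LL^a\phi\geq\tfrac12S-|a|P-\tfrac12|a|^2N-\phi_y\geq\tfrac12(1-|a|)S-\phi_y.\]

Put $m:=\max\{|z|,y\}$. We claim that $S\geq c/m$ and $\phi_y\leq n-c\log m$. If $q\leq1$, then $yS=h'+nh/q\geq c$, and \eqref{Eqn:phiy} gives $\phi_y\leq-c\log y$. If $q\geq1$, then $|z|S\geq nh(q)\geq nh(1)=c$. In this case we also use that $s^2h'(s)\geq(s-1)^2h'(s)\geq c-n/s$ for $s\geq1$. It gives $\int_0^qsh'(s)ds\geq c\log q-n$, and the claim follows.

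Consequently,
\[\LL^a\phi\geq\frac{c(1-|a|)}{2m}+c\log m-n\geq
\begin{cases}-c-n&\text{if }|a|\leq1/2,\\-c\log^+(1/y)-n&\text{if }1/2<|a|\leq1.\end{cases}\]
Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=-n-c-8c\int_y^\infty\log^+(1/s)\,ds$. Then
\[-(n+9c)y\leq\psi(y)\leq0,\qquad\LL^a\psi\geq n+c+4c|a|^2\log^+(1/y).\]
Hence $\LL^a(\phi+\psi)\geq0$ on $\R^d\times(0,\infty)$ for all $|a|\leq1$.

Apply It\^o's formula to $\phi+\psi$ along $(W,Y)$, up to the exit times of compact sets exhausting this half-space. Since $\phi+\psi\leq|z|+c$ and $\sup_{t\leq\tau}|W_t|$ is integrable, the reverse Fatou lemma yields
\[\E|W_\tau|\geq\phi(0,y)+\psi(y)\geq y\left(c\log(1/y)-n-9c\right).\qedhere\]
\end{proof}

\begin{thm}\label{Thm:Uniform}
For $d\geq2$ and $0<y\leq K^2$,
\[\frac yK\left(c_d\log\frac{K^2}y-C\right)\leq\Err_d(y,K)\leq\frac yK\left(\bar c_d\log\frac{K^2}y+C\right).\]
In particular, for $d\geq3$,
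\[\left|\Err_d(y,K)-c_d\,\frac yK\log\frac{K^2}y\right|\leq C\,\frac yK,\]
and the payoff $f=-|\cdot-x|$ attains the worst-case loss up to $Cy/K$.
\end{thm}

\begin{proof}
The upper bound is \eqref{Eqn:Main} with $L=K^2$. For $f=-|\cdot-x|$, we have $w(x,y)=0$ by \eqref{Eqn:Waste}, and Proposition~\ref{Prop:Lower} gives the lower bound.
\end{proof}

\subsection{Loss for a Fixed Payoff}

Inequality \eqref{Eqn:Concave} has the constant $c_d$ even in the plane. When the payoff is fixed, this inequality alone accounts for the leading term.

\begin{thm}\label{Thm:Fixed}
Let $d\geq2$, let $f$ be $1$-Lipschitz, and fix $x\in\R^d$ and $y>0$. Let $y_*$ be the smallest maximizer of $w(x,\cdot)$ on $[0,y]$. Then
\[\limsup_{K\to\infty}\frac K{\log(K^2)}\left(w(x,y)-w_K(x,y)\right)\leq c_d\,(y-y_*).\]
For $f=-|\cdot-x|$, we have $y_*=0$, and the limit exists and equals $c_dy$.
\end{thm}

\begin{proof}
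Write $\epsilon_K:=\log(K^2)/K$ and $D_K(s):=w_K(x,y_*)-w_K(x,s)$. Then
\[w(x,y)-w_K(x,y)\leq\left[w(x,y_*)-w_K(x,y_*)\right]+D_K(y).\]
\begin{enumerate}
\item We show that the bracket is $o(\epsilon_K)$. It vanishes if $y_*=0$. Otherwise, fix $\delta\in(0,y_*)$ and put
\[\eta:=w(x,y_*)-\max_{0\leq s\leq y_*-\delta}w(x,s)>0.\]
Choose $L>y_*$ with $y_*\sqrt{d/L}<\eta/2$. Let $\tau\in\T_{y_*}$ satisfy $\E[f(X_\tau)]>w(x,y_*)-\eta/2$. By \eqref{Eqn:Wald} and $p_L\leq y_*/L$,
\[\E[f(X_{\rho_L})]\geq\E[f(X_\tau)]-p_L\sqrt{dL}>w(x,y_*)-\eta.\]
Hence $\E[\rho_L]>y_*-\delta$, which means that $Lp_L<\delta$. Taking the supremum over such $\tau$ in \eqref{Eqn:Main} bounds the bracket by $\bar c_d\delta\epsilon_K+O(1/K)$. Since $\delta$ is arbitrary, the claim follows.

\item Fix $L>y$ and let $K^2>L$. Apply \eqref{Eqn:Concave} to the three levels $y_*<L<K^2$. The weight $\beta$ is at most $L/K^2$, and $D_K(K^2)\leq\sqrt d\,K$ by Lemma~\ref{Lem:Basic}. This gives
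\[D_K(L)\leq c_dL\epsilon_K+O(1/K).\]
Apply \eqref{Eqn:Concave} again, now to the levels $y_*\leq y<L$:
\[D_K(y)\leq\frac{y-y_*}{L-y_*}\,D_K(L)+O(1/K).\]
Divide by $\epsilon_K$, let $K\to\infty$, and then let $L\to\infty$. We obtain $\limsup D_K(y)/\epsilon_K\leq c_d(y-y_*)$.
\end{enumerate}
The last assertion follows from \eqref{Eqn:Waste} and Proposition~\ref{Prop:Lower}.
\end{proof}

\section{One Dimension and the Time-Inconsistent Problem}\label{Sec:Line}

\subsection{Bounded Controls on the Line}

On the line, every three-point law can be embedded with a control no larger than the diameter of its support. This has the following consequence.

\begin{lem}\label{Lem:Three}
Let $d=1$ and let $f$ be continuous. Let $\nu$ be a centered law with variance $y$, supported in an interval of length $K$. Then some $\tau\in\T_y^K$ satisfies
\[\E[f(X_\tau)]\geq\int f(x+z)\,\nu(dz).\]
\end{lem}

\begin{proof}
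We may assume that $y>0$. The centered laws of variance $y$ on the closed interval form a compact convex set. The integral is maximized at an extreme point, and an extreme point has at most three atoms (see \cite{Winkler,AKKK}). So we may take $\nu$ to be carried by points $z_1<z_2<z_3$, with $z_1<0<z_3$ and $z_3-z_1\leq K$.

Let $T(z):=(z-z_1)(z_3-z)$, and let $\chi$ be its piecewise linear interpolant at the three points. On $[z_1,z_3]$, the function $\chi$ is concave and $0\leq\chi\leq T$, with $\chi=T$ only at these points. By Jensen's inequality,
\[T(0)-y=\int T\,d\nu=\int\chi\,d\nu\in[0,\chi(0)].\]
Put $k_0:=(T(0)-y)/\chi(0)\in[0,1]$. With $\ell$ the local time of $W$ at $z_2$, define
\[k_t:=k_0\exp\left(\frac{(z_3-z_1)\ell_t}{2T(z_2)}\right),\qquad Y_t:=T(W_t)-k_t\chi(W_t).\]
The slope of $\chi$ drops by $z_3-z_1$ at $z_2$. Tanaka's formula therefore gives
\[Y_0=y,\qquad dY_t=-dt+\alpha_t\,dW_t,\qquad\alpha_t=T'(W_t)-k_t\chi'(W_t).\]

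Let $\tau$ be the first zero of $Y$. Up to $\tau$, the process $W$ stays in $[z_1,z_3]$. Also $k\leq1$ up to $\tau$, because $k$ grows only when $W=z_2$, where $Y=(1-k)T(z_2)$. It follows that $W_\tau\in\{z_1,z_2,z_3\}$.

Moreover, $\alpha_t$ is a convex combination of $T'(W_t)$ and $(T-\chi)'(W_t)$. Each of these has the form $z_i+z_j-2W_t$ with $W_t\in[z_i,z_j]$. Hence $|\alpha|\leq K$ and $\tau\in\T_y^K$. A law on three given points is determined by its mean and variance, so $W_\tau$ has law $\nu$.
\end{proof}

As a result, the loss on the line is controlled by the oscillation of $f$ at the large scale $K$, however rough $f$ may be locally.

\begin{thm}\label{Thm:Line}
Let $d=1$ and $0<y\leq K^2$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing. If $f$ is continuous and $|f(x+z)-f(x)|\leq\omega(|z|)$ for all $z$, then
\[w(x,y)-w_K(x,y)\leq16\,y\,\frac{\omega(K)}{K^2}.\]
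If $\omega(0)=0$, the loss for $f=-\omega(|\cdot-x|)$ is at least $y\,\omega(K)/(CK^2)$. In particular, $y/(CK)\leq\Err_1(y,K)\leq16y/K$.
\end{thm}

\begin{proof}
\begin{enumerate}
\item Put $r:=K/2$ and $\eta:=y/r^2$. By Jensen's inequality, the loss is at most $2\omega(\sqrt y)\leq2\omega(K)$. This suffices when $\eta\geq1/2$, so assume that $\eta<1/2$.

Let $\mu$ be the law of $W_\tau$ for some $\tau\in\T_y$. Replace its part outside $[-r,r]$ by atoms at $\pm r$ with masses
\[\int_{|z|>r}\frac{z(z\pm r)}{2r^2}\,\mu(dz)\geq0.\]
These masses add up to at most $\eta$. The new measure $\mu'$ has the same first and second moments as $\mu$, and total mass $1+\epsilon$ with $0\leq\epsilon\leq\eta$. Set
\[\nu:=\beta\mu'+(1-\beta)\frac\eta2(\delta_r+\delta_{-r}),\qquad\beta:=\frac{1-\eta}{1-\eta+\epsilon}\geq1-2\eta.\]
Then $\nu$ is a centered probability measure on $[-r,r]$ with variance $y$. Let $F(z):=f(x+z)-f(x)$. Since $\omega(|z|)\leq\omega(r)z^2/r^2$ for $|z|>r$,
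\[\int F\,d\mu-\int F\,d\nu\leq\int_{|z|>r}\omega(|z|)\,\mu(dz)+(1-\beta)\,\omega(r)+\eta\,\omega(r)\leq4\eta\,\omega(r).\]
Lemma~\ref{Lem:Three} now gives the upper bound.

\item For $f=-\omega(|\cdot-x|)$ with $\omega(0)=0$, Jensen's inequality and \eqref{Eqn:Waste} give $w(x,y)=0$. Let $\tau\in\T^K_y$. By the Burkholder-Davis-Gundy inequality and \eqref{Eqn:Var}, $\E[W_\tau^4]\leq C_0K^2y$ for a universal $C_0\geq1$. Take $r^2:=2C_0K^2$. Concavity gives $\omega(|z|)\geq\omega(r)(z^2/r^2-z^4/r^4)$ for all $z$. Hence
\[\E[\omega(|W_\tau|)]\geq\frac{y\,\omega(r)}{2r^2}\geq\frac{y\,\omega(K)}{4C_0K^2}.\qedhere\]
\end{enumerate}
\end{proof}

\subsection{Optimization over the Expected Time}

We now let the mean of the stopping time be chosen freely. If time is costly, large forecasts are never useful, and the logarithm disappears.

\begin{thm}\label{Thm:TI}
Let $f$ be $1$-Lipschitz, let $g$ be continuous, and suppose that $g(y)+\lambda y$ is non-increasing for some $\lambda>0$.
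\begin{enumerate}
\item[(a)] If $d=1$, then for every $x$ there is an optimal stopping time whose control satisfies $|\alpha|\leq1/\lambda$. Hence $v_K=v$ for $K\geq1/\lambda$. For $f(x)=|x|$ and $g(y)=-\lambda y$, we have $v_K(0)<v(0)$ whenever $K<1/\lambda$.
\item[(b)] If $d\geq2$, then $v-v_K\leq C/(\lambda^2K)$ for all $K>0$. If $d\geq3$, then for each $\lambda$ there are such $f$ and $g$, with $g$ concave, for which $v(0)-v_K(0)\geq1/(C\lambda^2K)$ for all $K\geq C/\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
\begin{enumerate}
\item \emph{Existence for $d=1$.} Maximize $\int f(x+z)\mu(dz)+g(\int z^2\mu(dz))$ over centered laws $\mu$ of finite variance. The supremum is at least $v(x)$. A law of variance $y$ scores at most $f(x)+g(0)+\sqrt y-\lambda y$, so a maximizing sequence has bounded variance. Along a weakly convergent subsequence, the means and the integrals of $f$ converge, and the variance is lower semi-continuous. Since $g$ is continuous and decreasing, the limit $\mu$ is a maximizer.

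Suppose that its support contains points $z_1,z_2$ with $z_2-z_1-3\epsilon>1/\lambda$ for some $\epsilon>0$. Take portions of $\mu$ of equal mass $m>0$ within distance $\epsilon$ of each point, and move each by $\epsilon$ toward the other. The mean is unchanged. The integral of $f$ falls by at most $2m\epsilon$, while the variance falls by at least $2m\epsilon(z_2-z_1-3\epsilon)>2m\epsilon/\lambda$. This strictly improves the score, a contradiction. So $\mu$ is supported in an interval of length $1/\lambda$, and Lemma~\ref{Lem:Three} supplies the stopping time.

\item \emph{Sharpness for $d=1$.} Let $f(x)=|x|$, $g(y)=-\lambda y$ and $r:=1/(2\lambda)$. At $x=0$,
\[J[\tau]=\frac1{4\lambda}-\lambda\,\E\left[(|W_\tau|-r)^2\right].\]
Thus the exit time $\theta$ of $(-r,r)$ is optimal. If $v_K(0)=v(0)$, there are stopping times $\tau_j$ with controls bounded by $K$ such that $|W_{\tau_j}|\to r$ in $L^2$. Then $\E[\tau_j]\to r^2=\E[\theta]$, and
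\[\E[\theta-\theta\wedge\tau_j]=\E\left[(r^2-W_{\tau_j}^2)1_{\{\tau_j<\theta\}}\right]\to0.\]
Hence $\tau_j\to\theta$ in $L^1$, and by \eqref{Eqn:Var} also weakly in $L^2$. The elements of $L^2$ whose martingale integrand is bounded by $K$ form a closed convex set, which is therefore weakly closed. Since $\theta=r^2-\int_0^\theta2W_s\,dW_s$, we conclude that $K\geq2r=1/\lambda$.

\item \emph{Upper bound for $d\geq2$.} Put $L:=d/\lambda^2$. If $L>K^2$, comparison with immediate stopping gives
\[v-v_K\leq\sup_{y\geq0}\left(\sqrt{dy}-\lambda y\right)=\frac d{4\lambda}\leq\frac C{\lambda^2K}.\]
Suppose that $L\leq K^2$, and let $\tau\in\T_y$ for some $y\geq0$. Since $Y_{\rho_L}\in\{0\}\cup[L,\infty)$, we have $\sqrt{dY_{\rho_L}}\leq\lambda Y_{\rho_L}$. Then \eqref{Eqn:Wald} and the assumption on $g$ give $J[\tau]\leq J[\rho_L]$.

The forecast of $\rho_L$ is at most $Y_t<L$ for $t<\rho_L$, and it vanishes afterwards. So it never reaches $L$. Let $y':=\E[\rho_L]$. If $y'=0$, then $J[\rho_L]\leq v_K(x)$. Otherwise, \eqref{Eqn:Main} applied to $\rho_L$ gives
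\[J[\rho_L]\leq v_K(x)+\frac{y'}K\left(\bar c_d\log\frac L{y'}+C\right)\leq v_K(x)+\frac{CL}K.\]

\item \emph{Sharpness for $d\geq3$.} By scaling, it suffices to treat $\lambda=d/16$ and $K\geq1$. Take
\[f(z):=\big||z|-1\big|-1,\qquad g(y):=-\frac{dy}8-\frac{|dy-8|}{16}.\]
The function $F(z):=|z|^2/8-f(z)$ is at least $|z|$ for $|z|\leq1$, and equals $(|z|-4)^2/8$ for $|z|\geq1$. At $x=0$,
\[J[\tau]=-\E[F(W_\tau)]-\tfrac1{16}\left|\E|W_\tau|^2-8\right|\leq0.\]
Consider the rule which waits until $|W|=\epsilon$, stops if the first coordinate is positive, and otherwise continues until $|W|=4$. Letting $\epsilon\to0$ shows that $v(0)=0$.

Now let $\tau\in\T^K_y$ satisfy $J[\tau]\geq-1/64$. Then $7\leq dy\leq9$ and $\E[F(W_\tau)]\leq1/64$. Taking expectations in the pointwise bound
\[16\cdot1_{\{|z|>1\}}\leq|z|^2+8\sqrt{8F(z)}\]
gives $\PP[|W_\tau|\leq1]\geq1/4$. Put $t_0:=\delta/K^2$. If $\delta=\delta(d)>0$ is small, then $t_0\leq y/2$, and \eqref{Eqn:Y} and Doob's inequality give
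\[\PP[\tau\leq t_0]\leq4K^2t_0/y^2\leq1/16.\]
Since $d\geq3$, we have $\inf_{t\geq1}|W_t|>0$ almost surely. By scaling, there is $\delta'=\delta'(d)>0$ such that $\PP[\inf_{t\geq t_0}|W_t|<\delta'/K]\leq1/16$. Therefore $\delta'/K\leq|W_\tau|\leq1$ with probability at least $1/8$, and $J[\tau]\leq-\delta'/(8K)$. It follows that $v_K(0)\leq-\min\{1/64,\delta'/(8K)\}$.\qedhere
\end{enumerate}
\end{proof}

\section{Generalizations and Concluding Remarks}\label{Sec:Remarks}

\subsection{Quadratic Payoffs and Inequality Constraints}

The growth assumption in \cite{Miller} allows a term $-\beta|x|^2$ in the payoff. Such a term subtracts $\beta(|x|^2+dy)$ from both $w$ and $w_K$. Theorems~\ref{Thm:Uniform}--\ref{Thm:Line} therefore bound the loss whenever $f+\beta|\cdot|^2$ satisfies their hypotheses, with $y_*$ computed for that function. In Theorem~\ref{Thm:TI}, one replaces $g(y)$ by $g(y)-\beta dy$.

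One may also impose $\E[\tau]\leq y$ in place of $\E[\tau]=y$, as in \cite{BY}. The value is then $w(x,y_*)$. The first step in the proof of Theorem~\ref{Thm:Fixed} shows that, for $d\geq2$ and a fixed Lipschitz payoff, the loss is $o((\log K)/K)$. By contrast, under the equality constraint the order $(\log K)/K$ is attained.

\subsection{The Planar Case}

Two questions remain open for $d=2$. First, Theorem~\ref{Thm:Uniform} places the worst-case constant only between $1/2$ and $1/\sqrt2$, although Theorem~\ref{Thm:Fixed} gives the sharp value $1/2$ for a fixed payoff. The gap arises because our proof that the exact profile is strong requires $n\geq2$. Second, the example in Theorem~\ref{Thm:TI}(b) relies on transience. We do not know whether the order $1/K$ for $v-v_K$ is sharp in the plane.

\appendix
\section{Proof of Lemma \ref{Lem:Profile}}

\begin{proof}[Proof of Lemma \ref{Lem:Profile}]
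\begin{enumerate}
\item For $\xi\leq1$ and $q>0$, put
\[H(\xi):=\int_0^\infty(1+\xi t)_+^n\,e^{-nt}dt,\qquad h(q):=c_d\,H(1-1/q),\]
and let $h(0):=0$. The function $H$ is positive, non-decreasing, convex and $C^1$. By the definition of $c_d$, $h(\infty)=1$. Differentiating under the integral gives
\begin{align*}
\xi^2H'(\xi)+n(1-\xi)H(\xi)&=n\int_0^\infty1_{\{1+\xi t>0\}}(1+\xi t)^{n-1}(1+\xi t-\xi)e^{-nt}dt\\
&=-\int_0^\infty\frac d{dt}\left[(1+\xi t)_+^n\,e^{-nt}\right]dt=1.
\end{align*}
In particular, $H'(1)=1$, so $0\leq H'\leq1$ by convexity. With $\xi=1-1/q$, we have $q^2h'(q)=c_dH'(\xi)\in[0,c_d]$, and the identity above becomes
\begin{equation}\label{Eqn:ODE}
(q-1)^2h'(q)+\frac{nh(q)}q=c_d.
\end{equation}
As $\xi\to-\infty$,
\[|\xi|H(\xi)=\int_0^1(1-s)^ne^{-ns/|\xi|}ds\to\frac1d.\]
Thus $h(q)/q\to c_d/d$ as $q\to0$, and \eqref{Eqn:ODE} gives $h'(q)\to c_d/d$ as well. Hence $h\in C^1([0,\infty))$, and $h$ is an exact profile.

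\item We show that $h$ is strong when $n\geq2$. Write $k(q):=nh(q)/q>0$, so that the claim is $h'\leq k$. For $q\geq1$, \eqref{Eqn:ODE} and $c_d\geq q^2h'$ give $k\geq(2q-1)h'\geq h'$. For $0<q<1$, consider
\[F(q):=\left(1+(1-q)^2\right)k(q)-c_d=(1-q)^2\left(k(q)-h'(q)\right).\]
We have $F(0+)=c_d(n-1)/(n+1)>0$. Suppose that $F$ has a first zero $q\in(0,1)$. There $h'=k$, so
\[k'=\frac{nh'-k}q=\frac{(n-1)k}q>k.\]
It follows that
\[F'(q)=\left(1+(1-q)^2\right)k'-2(1-q)k>q^2k>0,\]
which is impossible at a first zero. Hence $F>0$ on $(0,1)$.

\item For $n=1$, put $c:=1/\sqrt2$ and
\[h(q):=\begin{cases}q/(4c)&\text{if }q\leq2c,\\1-c/q&\text{if }q\geq2c.\end{cases}\]
This function is $C^1$ and satisfies $0\leq q^2h'\leq c$ and $qh'\leq h$. On the first interval,
\[(q-1)^2h'+\frac hq=\frac{(q-1)^2+1}{4c}\leq\frac1{2c}=c.\]
On the second, the same expression equals $c+(1-2c)/q\leq c$. So $h$ is a strong profile with constant $\bar c_2$.\qedhere
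\end{enumerate}
\end{proof}

\end{document}
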